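\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\varepsilon}

\title{The Parameterized Approximability of Matroid $k$-Parity\\ in General Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given oracle access to a matroid whose ground set is divided into $n$ blocks of size $k$, we consider the problem of finding as many blocks as possible with independent union. In the special case of $k$-Matroid Intersection, an optimal solution can be found in time $f(k,\OPT)\cdot n^{O(1)}$. Our main result is that, for every $k\ge 6$, no randomized algorithm making that many rank queries approximates Matroid $k$-Parity within a factor of $\frac{k-2}{4}$. The leading constant matches the polynomial-time algorithm of Hajiaghayi and Mittal (2026), so the optimal parameterized ratio is $\frac k4+o(k)$. The classical hard instances only ruled out solving the problem exactly. Under the Exponential Time Hypothesis, our bound also holds for deterministic algorithms when the matroid is given by a circuit.

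Our second result concerns the exponent of $n$. For all $k\ge2$ and $t\ge1$, an algorithm making $f(k,\OPT)\cdot o(n^{t+1})$ queries has ratio at least $\frac{k+t-1}{t}$. For unit weights this is exact when $t\le 2$: the ratio $k$ of \textsc{Greedy} is optimal among subquadratic algorithms, and the ratio $\frac{k+1}{2}$ of two-for-one local search is optimal among subcubic ones.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Matroid $k$-Parity is a common generalization of $k$-Set Packing and $k$-Matroid Intersection. The ground set of a matroid is divided into $n$ blocks of size $k$, called \emph{edges}, and we want many edges whose union is independent. For large $k$, the extra generality has so far cost nothing in the approximation ratio. Lee, Sviridenko, and Vondr\'ak \cite{LSV13} obtained $\frac k2+\e$ for both matroid problems with unit weights. Following \cite{ST25,FW26}, Singer and Thiery \cite{ST26} obtained $\frac k2+o(k)$ for both with monotone submodular objectives. Hajiaghayi and Mittal \cite{HM26} then showed that the best polynomial-time ratio for both, with linear objectives, is $\frac k4+o(k)$; see also \cite{HMW26} for set packing. These results suggest that parity is intersection in another form.

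A natural test is to let the running time depend arbitrarily on the size $\OPT$ of an optimal solution. We call an algorithm \emph{parameterized} if it uses $f(k,\OPT)\cdot n^{O(1)}$ time or queries. Huang and Ward \cite{HW23} gave an exact parameterized algorithm for the intersection of $k$ arbitrary matroids, and Marx \cite{Mar09} gave one for $k$-parity in a matroid with a given linear representation. As noted in \cite{HW23}, the examples of Lov\'asz \cite{Lov81} and of Jensen and Korte \cite{JK82} exclude an exact algorithm for parity in general matroids. However, those examples have $k=2$, where an approximation scheme exists \cite{LSV13}, and they cost the algorithm a single edge. They leave room for any parameterized ratio between $1+\e$ and $\frac k4+o(k)$. We show that the answer is at the top of this range. Let
\[
\rho_k\triangleq\frac{\lfloor (k-1)/2\rfloor\cdot\lceil (k-1)/2\rceil}{k-1}.
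\]
Thus $\rho_6=\frac65$, $\rho_k=\frac{k-1}{4}$ for odd $k$, and $\rho_k>\frac{k-2}{4}$ for all $k\ge 6$.

\begin{theorem}\label{thm:main}
Let $k\ge6$, $1\le\rho<\rho_k$, and $c\in\mathbb N$. There is an integer $r$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $n^c$ rank queries, there is an unweighted Matroid $k$-Parity instance with $n$ edges and $\OPT=r$ on which it finds a feasible set of size at least $r/\rho$ with probability $O(1/n)$. The hidden constant depends only on $k$, $\rho$, and $c$.
\end{theorem}

Since $r$ does not grow with $n$, no parameterized algorithm has ratio below $\rho_k$. This holds even if computation is free and the exponent of $n$ depends on $k$. In the other direction, for every $\e>0$ and all large $k$, there is a randomized polynomial-time $(\frac14+\e)k$-approximation \cite[Theorem~1.4]{HM26}. Hence the optimal parameterized ratio in the oracle model is $1$ for $k$-Matroid Intersection and $\frac k4+o(k)$ for Matroid $k$-Parity.

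The closest earlier result is \cite[Theorem~1.7]{HM26}, which excludes the ratio $k/(4+\e)$ with polynomially many queries when $k$ is sufficiently large. That theorem places no bound on $\OPT$. It also applies to matroid intersection, where by \cite{HW23} hard instances must have unbounded optimum. For parity, Theorem~\ref{thm:main} strengthens it even in polynomial time: the bound is explicit for each $k\ge6$ and is within $\frac12$ of $\frac k4$.

The hardness persists when the oracle is replaced by an explicit description.

\begin{corollary}\label{cor:eth}
Assume the Exponential Time Hypothesis, and let $k\ge6$ and $1\le \rho<\rho_k$. If the matroid is given by a Boolean circuit $\mathcal C$ that decides independence, then Matroid $k$-Parity has no deterministic $\rho$-approximation running in time $f(\OPT)\cdot(n+|\mathcal C|)^{O(1)}$.
\end{corollary}

We next ask how large the exponent of $n$ must be. The local search of \cite{ST26} enumerates swaps that insert up to $k$ edges. In \cite{HM26}, the ratio $\frac k4+o(k)$ for matroid intersection takes linear time for fixed $k$, whereas the algorithm for parity has an exponent that depends on $\e$. Our second theorem shows that parity does require enumeration.

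\begin{theorem}\label{thm:tradeoff}
Consider unweighted Matroid $k$-Parity with $k\ge2$. Let $t\ge1$ and $r\triangleq k+t-1$.
\begin{enumerate}
\item A randomized algorithm that finds a feasible set of $t+1$ edges with probability at least $\frac12$ whenever $\OPT=r$ makes at least $\frac12\bigl(\frac{n}{3kr^2}\bigr)^{t+1}-1$ rank queries in the worst case. Hence $f(k,\OPT)\cdot o(n^{t+1})$ queries cannot give a ratio below $\frac{k+t-1}{t}$.
\item If $\OPT\ge r+1$, then $O(n^t)$ queries suffice to find a feasible set of $t+1$ edges.
\item For $t\in\{1,2\}$, the ratio $\frac{k+t-1}{t}$ is attained with $O((\OPT+1)^2\,n^t)$ queries.
\end{enumerate}
\end{theorem}

For $k=2$, the first item is the classical bound \cite{Lov81,JK82}; see \cite[Theorem~1.9]{HM26}. The third item uses standard algorithms. The table summarizes the resulting picture for unit weights. We do not have matching algorithms for its third and fourth rows.

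\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
Queries, up to $f(k,\OPT)$ & Lower bound & Matching algorithm\\\hline
$o(n^2)$ & $k$ & \textsc{Greedy}\\
$o(n^3)$ & $(k+1)/2$ & two-for-one local search\\
$o(n^4)$ & $(k+2)/3$ & open\\
$o(n^5)$ & $(k+3)/4$ & open\\
any polynomial & $\rho_k$, for $k\ge6$ & \cite{HM26}, up to $o(k)$
\end{tabular}
\end{center}

\subsection{Overview of our Approach}

We start from a bipartite graph with degrees about $k/2$. To keep it apart from the parity instance, we speak of its \emph{nodes} and \emph{links}. An edge of the instance consists of a link and a pair of compatible labels for its two ends. The matroid forces the chosen edges to give each node a single label. A hidden labeling allows one edge on every link. Without it, a solution can be only slightly larger than a spanning forest. The gap is therefore the number of links per node, which is about $k/4$.

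This source of the constant $\frac14$ is due to Lee and Manurangsi \cite{LM24}, and it underlies the hardness results of \cite{HM26}. Our difficulty is that the graph must stay fixed while the number of labels tends to infinity. Neither the usual encoding of labels nor the usual union bound over labelings survives this change.

\subsection{Techniques}

\paragraph{Dealing with many labels:} At a node of degree $d$, we need $d$ objects of rank $d$ for every label. Objects with the same label must be jointly independent, and any two with different labels must be dependent. With sets or subspaces, the number of labels is then bounded in terms of $d$. Lemma~\ref{lem:label} shows that general matroids allow any number of labels at no cost in rank.

\paragraph{Dealing with the oracle:} Conflicts between labels are visible to the algorithm, so there must be far more than $n^c$ consistent labelings. We obtain them from symmetric polynomials in three variables. One further unit of rank per edge limits how much of each such labeling can be used, except for a secret one. For this we use a matroid of the kind introduced by Balcan and Harvey \cite{BH18}.

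\paragraph{Reaching the spanning forest bound:} A low-degree test alone restricts only solutions with many links per node. We therefore arrange the links in levels, and give each label one coordinate per level. A link tests the coordinate of its own level and forces equality in all higher coordinates. The test at a given level then sees each component formed by the lower levels as a single variable. Large components are few, so the test is effective on them. Small components close few cycles, because links of the same level are far apart. We avoid a union bound over labelings by describing each one through a small set of linear constraints.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:construction} defines the instances for Theorem~\ref{thm:main}, Section~\ref{sec:graph} chooses their underlying graph, and Section~\ref{sec:analysis} completes the proof. Section~\ref{sec:tradeoff} proves Theorem~\ref{thm:tradeoff}. The appendices contain the analysis of two-for-one local search and the proof of Corollary~\ref{cor:eth}.

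\section{Preliminaries}\label{sec:prelim}

We write $[d]\triangleq\{1,\dots,d\}$ and refer to \cite{Sch03} for basic matroid theory.

\paragraph{Matroid $k$-parity:} An instance is a matroid on a set of \emph{vertices}, together with a partition of the vertices into a set $E$ of $n$ edges of size $k$. For $S\subseteq E$, let $v(S)$ be the union of its edges. The set $S$ is \emph{feasible} if $v(S)$ is independent, and $\OPT$ is the largest size of a feasible set. An algorithm may query the rank of any set of vertices, so our lower bounds also cover independence oracles. A randomized algorithm has ratio $\rho$ if it returns a feasible set of size at least $\OPT/\rho$ with probability at least $\frac12$. Lower bounds for unit weights carry over to linear and monotone submodular objectives.

\paragraph{Polymatroids:} A \emph{$k$-polymatroid} on $E$ is a monotone submodular function $p\colon 2^E\to\mathbb Z$ with $p(\emptyset)=0$ and $p(\{e\})\le k$ for all $e$. We write $p(e\mid S)\triangleq p(S+e)-p(S)$. Such a function defines a parity instance in the standard way. Give each $e\in E$ its own $k$ vertices, and for a vertex set $X$ let
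\begin{equation}\label{eq:natural}
\operatorname{rank}(X)\triangleq\min_{S\subseteq E}\bigl\{p(S)+|X\setminus v(S)|\bigr\}.
\end{equation}
The expression in braces is jointly submodular in $(X,S)$, and grows by $0$ or $1$ when a vertex is added to $X$. Hence \eqref{eq:natural} is a matroid rank function. It satisfies $\operatorname{rank}(v(S))=p(S)$, so $S$ is feasible if and only if $p(S)=k|S|$. Since $p$ is monotone, the minimum can be restricted to sets of edges that meet $X$.

\paragraph{Hiding a solution:} Both lower bounds end with the following standard argument.

\begin{lemma}\label{lem:hide}
Consider a \emph{null} instance and a finite family of \emph{planted} instances on the same edges. Suppose that each query receives its null answer in all but a $\gamma$ fraction of the planted instances. Then for every randomized algorithm making at most $Q$ queries, there is a planted instance on which it finds a feasible set larger than the null optimum with probability at most $(Q+1)\gamma$.
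\end{lemma}
\begin{proof}
Fix the random bits, and let the algorithm query its output at the end. If it succeeds on a planted instance, this last answer differs from the null answer. The first query with a differing answer is one of the first $Q+1$ queries of the run on the null instance. So the algorithm succeeds on at most a $(Q+1)\gamma$ fraction of the family. Now average over the random bits.
\end{proof}

\section{Main Construction}\label{sec:construction}

Our instances are sums of two kinds of polymatroids. We define them first.

\subsection{Defining the Label Polymatroid}

\begin{lemma}\label{lem:label}
Let $d\ge1$, and let $\Sigma$ be any finite set of labels. There is a $d$-polymatroid $\Lambda_d$ on $[d]\times\Sigma$, with values at most $d^2$, such that $\Lambda_d(S)=d|S|$ if and only if all elements of $S$ have the same label.
\end{lemma}
\begin{proof}
For $S\subseteq[d]\times\Sigma$, let $z\triangleq|S|$, let $\mu_\ell\le d$ be the number of its elements with label $\ell$, and let $x\triangleq\max\{\lceil z/2\rceil,\max_\ell\mu_\ell\}$. Define
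\[
\Lambda_d(S)\triangleq\begin{cases} dz-x(z-x)&\text{if } z\le 2d,\\ d^2&\text{if } z\ge 2d.\end{cases}
\]
The cases agree at $z=2d$, where $x=d$. We claim that for $e\notin S$ with label $\ell$,
\begin{equation}\label{eq:label-marginal}
\Lambda_d(e\mid S)=d-\min\{d,\;z-\mu_\ell,\;x\}.
\end{equation}
If $z\ge2d$, both sides are zero. Let $z<2d$, so that $x\le d$.

Suppose first that $2\mu_\ell\ge z$. Then $x=\mu_\ell$, and adding $e$ raises both $x$ and $z$ by one. The product $x(z-x)$ grows by $z-\mu_\ell$, which is at most $x$.

Suppose next that $2\mu_\ell<z$. Then $z-\mu_\ell\ge x$ and $\mu_\ell+1\le\lceil(z+1)/2\rceil$. If adding $e$ leaves $x$ unchanged, the product grows by $x$. Otherwise $z=2x$ and $x$ grows by one, so the product grows by $z-x=x$. This proves \eqref{eq:label-marginal}.

Both $z-\mu_\ell$ and $x$ are nondecreasing in $S$. So the marginals \eqref{eq:label-marginal} lie in $[0,d]$ and are nonincreasing in $S$, and $\Lambda_d$ is a $d$-polymatroid. For $z\le 2d$ we have $\Lambda_d(S)=d^2-(d-x)(d-z+x)\le d^2$. If $S$ has a single label, then $x=z$ and $\Lambda_d(S)=dz$. Otherwise $S$ contains a pair of value $2d-1$, so $\Lambda_d(S)<dz$.
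\end{proof}

\begin{remark}
For $d\ge2$ and $|\Sigma|>\binom{2d}{d}$, the function $\Lambda_d$ cannot be represented by subspaces. The subspaces of $(1,\ell)$ and $(2,\ell')$ would intersect trivially exactly when $\ell=\ell'$, contradicting Lov\'asz's two families theorem \cite{Lov77}.
\end{remark}

\subsection{Defining the Filter Matroid}

The second ingredient is a variant of the matroids of \cite{BH18}. We give a direct proof of the properties we need.

\begin{lemma}\label{lem:filter}
Let $(C_P)_{P\in\cP}$ be subsets of size $m$ of a finite set, any two of which share at most $\tau$ elements. Let $b,\sigma$ be positive integers with $2\sigma\tau\le b$ and $\sigma b\ge2m$. There are matroid rank functions $\kappa_\cA\le m$, one for each $\cA\subseteq\cP$, such that:
\begin{enumerate}
\item if $P\in\cA$, then $\kappa_\cA(C_P)\le b$;
\item if $|S\cap C_P|\le\tau$, then $\kappa_\cA(S)=\kappa_{\cA-P}(S)$;
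\item if $P\notin\cA$, then $\kappa_\cA(C_P)=m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $J\subseteq\cP$, let $C_J\triangleq\bigcup_{P\in J}C_P$ and $\phi(S,J)\triangleq|S\cup C_J|-(m-b)|J|$. Define
\[
\kappa_\cA(S)\triangleq\min\Bigl\{m,\ \min_{J\subseteq\cA,\ |J|\le\sigma}\phi(S,J)\Bigr\}.
\]
For $P\notin J$, we have
\begin{equation}\label{eq:filter-step}
\phi(S,J+P)-\phi(S,J)=b-|C_P\cap(S\cup C_J)|\ge b-|J|\tau-|S\cap C_P|.
\end{equation}
Consequently, for $|J|\le2\sigma$,
\[
\phi(S,J)\ge\phi(\emptyset,J)\ge b|J|-\tau\binom{|J|}{2}\ge\frac{b|J|}{2}.
\]
It follows that $\kappa_\cA(\emptyset)=0$. It also follows that $\phi(S,J)\ge m$ when $\sigma\le|J|\le2\sigma$, so allowing all $|J|\le2\sigma$ in the definition does not change $\kappa_\cA$.

Adding an element to $S$ raises $\kappa_\cA(S)$ by $0$ or $1$. If $\kappa_\cA(S_1)=m$ or $\kappa_\cA(S_2)=m$, the submodular inequality for $S_1,S_2$ follows from monotonicity. Otherwise, let $J_1,J_2$ attain the two minima. Since $\phi$ is jointly submodular and $|J_1\cup J_2|\le2\sigma$,
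\begin{align*}
\kappa_\cA(S_1)+\kappa_\cA(S_2)&\ge\phi(S_1\cup S_2,J_1\cup J_2)+\phi(S_1\cap S_2,J_1\cap J_2)\\
&\ge\kappa_\cA(S_1\cup S_2)+\kappa_\cA(S_1\cap S_2).
\end{align*}
So $\kappa_\cA$ is a matroid rank function.

The first item follows by taking $J=\{P\}$. For the second, \eqref{eq:filter-step} is nonnegative when $|J|<\sigma$, so $P$ can be dropped from any minimizer. For the third, apply the second item to each member of $\cA$ in turn, which gives $\kappa_\cA(C_P)=\kappa_\emptyset(C_P)=m$.
\end{proof}

\subsection{Defining the Instances}

\paragraph{Parameters:} Fix $k,\rho,c$ as in Theorem~\ref{thm:main}. Let $d_1\triangleq\lfloor(k-1)/2\rfloor$ and $d_2\triangleq\lceil(k-1)/2\rceil$. We make the following choices in order.
\begin{enumerate}
\item Let $1/\e\ge4$ be an integer with $1/\rho_k+5\e<1/\rho$.
\item Let $G_{\rm base}$ be a bipartite graph of girth greater than $2/\e$, with degree $d_1$ on one side and $d_2$ on the other. Such graphs exist \cite{FLS95}. Let it have $n_0$ nodes and links $u_1v_1,\dots,u_Lv_L$. Then $L/n_0=\rho_k>1$.
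\item Let $D\triangleq6L(c+2)$ and $s\triangleq n_0D^2/\e$.
\item Let $1/\lambda$ be a positive integer with $(16\mathrm e\lambda/\e)^\e\le2^{-L-3}$, and let $\beta\triangleq\e\lambda/2$.
\item Let $N$ be a multiple of $1/\beta$ with $N\ge4D/\beta^2$ and $N\ge2(2k)^s/\e$. Let $r\triangleq LN^L$.
\end{enumerate}
Finally, let $q>N$ be a prime, and view $[N]$ as a subset of $\F_q$. Only $q$ will tend to infinity.

\paragraph{The graph:} We build graphs $G^0,\dots,G^L$. The graph $G^0$ has the nodes of $G_{\rm base}$ and no links. To obtain $G^j$, take $N$ disjoint copies of $G^{j-1}$, and add a perfect matching between the $N^j$ copies of $u_j$ and the $N^j$ copies of $v_j$. The links of this matching have \emph{level} $j$, and their ends are the \emph{$j$-terminals}. The matchings are chosen in Section~\ref{sec:graph}.

Let $G\triangleq G^L$. It has $r$ links and $r/\rho_k$ nodes. Each node $w$ has the same degree $d_w$ as the base node it copies, and the links at $w$ have distinct levels. A copy of $G^j$ inside $G$ is a \emph{level-$j$ block}. The \emph{address} $a_j(w)\in[N]$ tells which copy of $G^{j-1}$ contains $w$ within its level-$j$ block. The two ends of a level-$j$ link have the same address $a_i$ for all $i>j$.

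\paragraph{The labels:} Let $\cP_2$ and $\cP_3$ be the spaces of symmetric polynomials over $\F_q$ in two and three variables, respectively, with degree less than $D$ in each variable. Their dimensions are $\binom{D+1}{2}$ and $\binom{D+2}{3}$. For $P\in\cP_3$ and $a\in[N]$, define $P_a\in\cP_2$ by $P_a(y,z)\triangleq P(a,y,z)$.

\begin{definition}
Two pairs $(a,g),(a',g')\in[N]\times\cP_2$ \emph{agree} if $g(a',z)=g'(a,z)$ as polynomials in $z$.
\end{definition}

By symmetry, $(a,P_a)$ and $(a',P_{a'})$ always agree. A \emph{label} is a tuple $\ell=(\ell_1,\dots,\ell_L)\in\Sigma\triangleq\cP_2^L$.

\begin{definition}[Edges]\label{def:edges}
The set $E$ consists of all triples $(ww',\ell,\ell')$ such that $ww'$ is a link of $G$, say of level $j$, and the labels $\ell$ of $w$ and $\ell'$ of $w'$ satisfy the following conditions:
\begin{enumerate}
\item $(a_j(w),\ell_j)$ and $(a_j(w'),\ell'_j)$ agree;
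\item $\ell_i=\ell'_i$ for all $i>j$.
\end{enumerate}
\end{definition}

\paragraph{The polymatroid:} Fix $\cA\subseteq\cP_3$. Each node $w$ receives a copy of $\Lambda_{d_w}$, where $[d_w]$ is identified with the links at $w$. The \emph{image} of the edge $(ww',\ell,\ell')$ is $(ww',\ell)$ at $w$ and $(ww',\ell')$ at $w'$.

Each level-$j$ block, for $j\in[L]$, receives a filter matroid. Its ground set consists of the triples $(ww',g,g')$, where $ww'$ is one of the $m\triangleq N^j$ level-$j$ links of the block and $g,g'\in\cP_2$. An edge $(ww',\ell,\ell')$ on such a link has image $(ww',\ell_j,\ell'_j)$ there. For $P\in\cP_3$, let
\[
C_P\triangleq\bigl\{(ww',P_{a_j(w)},P_{a_j(w')})\colon ww'\text{ is a level-$j$ link of the block}\bigr\}.
\]
Distinct $P,P'$ satisfy $P_a=P'_a$ for fewer than $D$ addresses $a$, and each address holds $m/N$ copies of $u_j$. Hence $|C_P\cap C_{P'}|\le\tau\triangleq Dm/N$. We use the function $\kappa_\cA$ of Lemma~\ref{lem:filter} with $b\triangleq\beta m$ and $\sigma\triangleq2/\beta$. Its hypotheses hold because $N\ge4D/\beta^2$.

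Let $p_\cA(S)$ be the sum of all node and block functions, each evaluated on the set of images of $S$. Every edge has images at two nodes and in one block, and $d_1+d_2+1=k$. So $p_\cA$ is a $k$-polymatroid. The \emph{null instance} has $\cA=\cP_3$. The \emph{planted instances} have $\cA=\cP_3-P$, for $P\in\cP_3$.

\section{Building the Graph}\label{sec:graph}

This section chooses the matchings. We first record two properties of agreement. They play the role of the near-transitivity of consistent planes in the low-degree test of Raz and Safra \cite{RS97}.

\subsection{Properties of Agreement}

\begin{lemma}\label{lem:poly}
The following statements hold.
\begin{enumerate}
\item If $(a,g)$ and $(a',g')$ do not agree, then the pairs that agree with both use fewer than $D$ addresses.
\item If a family of pairwise agreeing pairs uses at least $D$ addresses, then there is $P\in\cP_3$ such that $g=P_a$ for every member $(a,g)$.
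\end{enumerate}
\end{lemma}
\begin{proof}
If $(a'',g'')$ agrees with both $(a,g)$ and $(a',g')$, then
\[
g(a',a'')=g(a'',a')=g''(a,a')=g''(a',a)=g'(a'',a)=g'(a,a'').
\]
So $a''$ is a root of the nonzero polynomial $g(a',z)-g'(a,z)$, whose degree is less than $D$.

For the second item, choose members $(a_i,g_i)_{i\in[D]}$ with distinct addresses. Interpolation in the first variable gives a polynomial $P$, of degree less than $D$ in each variable, with $P(a_i,y,z)=g_i(y,z)$. It is symmetric in its last two variables. Agreement gives $P(a_i,a_{i'},z)=P(a_{i'},a_i,z)$ for all $i,i'\in[D]$, so it is also symmetric in the first two. For any member $(a,g)$ and all $i\in[D]$, we now have $P(a,a_i,z)=g_i(a,z)=g(a_i,z)$. Hence $P_a=g$.
\end{proof}

The next statement is a version of the clique decomposition used in \cite{RS97}.

\begin{lemma}\label{lem:cliques}
Let $\sim$ be a reflexive symmetric relation on at most $M$ elements. Suppose that any two unrelated elements have at most $\lambda^2M/8$ common relatives. Then there are at most $2/\lambda$ cliques, each of size at least $\lambda M$, such that all but $2\lambda M^2$ related ordered pairs lie inside one of them.
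\end{lemma}
\begin{proof}
Take all maximal cliques of size at least $\lambda M$. The union of two of them contains an unrelated pair, so they share at most $\lambda^2M/8$ elements. The union of $2/\lambda$ such cliques would thus have at least $2M-M/4$ elements. Hence there are fewer than $2/\lambda$.

Let $R(w)$ be the set of relatives of $w$. When $|R(w)|\ge\lambda M$, define
\[
K_w\triangleq\{u\in R(w)\colon|R(w)\setminus R(u)|\le|R(w)|/3\}.
\]
This set contains $w$. Any two of its members have at least $\lambda M/3$ common relatives, so it is a clique.

There are at most $\lambda^2M^3/8$ triples $(w,u,u')$ with $u,u'\in R(w)$ and $u\not\sim u'$. Each pair $(w,u)$ with $|R(w)|\ge\lambda M$ and $u\in R(w)\setminus K_w$ extends to more than $\lambda M/3$ of them. So there are at most $\lambda M^2$ such pairs. Any other uncovered related pair $(w,u)$ has either $|R(w)|<\lambda M$, or $u\in K_w$ and $|K_w|<\lambda M$. There are at most $\lambda M$ of these for each $w$.
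\end{proof}

\subsection{Choosing the Matchings}

Fix $j\in[L]$ and $G^{j-1}$, and let $m\triangleq N^j$. Let $H$ be a set of links of $G^j$ of levels below $j$. We view $H$ as a spanning subgraph, and call a component \emph{large} if it has at least $s$ nodes.

An \emph{assignment} for $H$ gives each large component a polynomial in $\cP_2$. We write $g_w$ for the polynomial of the component containing $w$. The assignment \emph{satisfies} a pair $w,w'$ of nodes in large components if $(a_j(w),g_w)$ and $(a_j(w'),g_{w'})$ agree. A polynomial $P\in\cP_3$ \emph{explains} this pair if $g_w=P_{a_j(w)}$ and $g_{w'}=P_{a_j(w')}$.

\begin{lemma}\label{lem:matching}
The level-$j$ matching of $G^j$ can be chosen so that the following hold.
\begin{enumerate}
\item At most $\e m$ level-$j$ links lie on a cycle of $G^j$ of length at most $s$.
\item For every $H$ and every assignment for $H$, there are at most $2/\lambda$ polynomials that together explain all but $2\e m$ of the satisfied level-$j$ links.
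\end{enumerate}
\end{lemma}

The number of assignments grows with $q$, while $m$ is fixed. We handle this by a compression argument in the spirit of Littlestone and Warmuth \cite{LW86}.

\begin{proof}
Choose the matching uniformly at random.

\smallskip\noindent\textbf{Short cycles.} A cycle through a level-$j$ link projects to a closed walk in $G_{\rm base}$, which we may take to begin with the step from $u_j$ to $v_j$. There are at most $k^s$ such walks of length at most $s$. Fix one, and suppose that it crosses $u_jv_j$ exactly $i$ times. A potential cycle above it is determined by its first node and by the far ends of its first $i-1$ level-$j$ links, since the last far end is forced by the return to the start. This gives at most $m^i$ candidates. Each is present with probability at most $(m-s)^{-i}\le(2/m)^i$. So the expected number of level-$j$ links on short cycles is at most $(2k)^s\le\e m/2$, and the first item fails with probability at most $\frac12$.

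\smallskip\noindent\textbf{Implied pairs.} Fix $H$, and let $U$ be the set of $j$-terminals in large components. The assignments for $H$ form a vector space of dimension at most $D^2n_0m/s=\e m$. Those that satisfy a given pair form a subspace.

Given a set $B$ of pairs from $U$, write $w\sim w'$ for $w,w'\in U$ if every assignment that satisfies all of $B$ also satisfies $w,w'$. This relation is reflexive and symmetric. Suppose that $w\not\sim w'$, and take an assignment that satisfies $B$ but not this pair. Under it, each common relative agrees with both $w$ and $w'$. By Lemma~\ref{lem:poly}, the common relatives use fewer than $D$ addresses, so they number at most $2Dm/N\le\lambda^2(2m)/8$.

We can therefore apply Lemma~\ref{lem:cliques} with $M=2m$. Let $Z(H,B)$ be the set of related pairs that lie in none of the resulting cliques. It has size at most $8\lambda m^2$, and it depends only on $H$ and $B$.

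\smallskip\noindent\textbf{The union bound.} We claim that the following holds with probability at least $\frac34$:
\begin{quote}
($*$) For every $H$, and every set $B$ of at most $\e m$ level-$j$ links with both ends in $U$, fewer than $\e m$ level-$j$ links outside $B$ belong to $Z(H,B)$.
\end{quote}
There are at most $2^{Lm}$ choices for $H$, and at most $2^m$ choices for the copies of $u_j$ covered by $B$. Fix both, and reveal the partners of these copies. This determines $B$. If $B$ lies within $U$, it also determines $Z(H,B)$. The rest of the matching is uniform on at least $(1-\e)m$ nodes per side. Since $\e\le\frac14$, it contains any given $\e m$ pairs with probability at most $(2/m)^{\e m}$. So it contains $\e m$ pairs of $Z(H,B)$ with probability at most
\[
\Bigl(\frac{\mathrm e\cdot8\lambda m^2}{\e m}\Bigr)^{\e m}\Bigl(\frac2m\Bigr)^{\e m}=\Bigl(\frac{16\mathrm e\lambda}{\e}\Bigr)^{\e m}\le2^{-(L+3)m}.
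\]
Summing over the choices proves the claim. Hence some matching satisfies both the first item and ($*$).

\smallskip\noindent\textbf{Decoding an assignment.} Take such a matching, a set $H$, and an assignment for $H$. Scan the satisfied level-$j$ links, and add a link to $B$ whenever it is not implied by the current $B$. Each addition lowers the dimension of the space of assignments that satisfy $B$, so $|B|\le\e m$. At the end, every satisfied link is a related pair. By ($*$), all but $2\e m$ of them lie inside one of at most $2/\lambda$ cliques.

Our assignment satisfies $B$, so the nodes of each clique pairwise agree under it. A clique has at least $2\lambda m$ nodes and each address holds $2m/N$ terminals, so the clique uses at least $\lambda N\ge D$ addresses. By Lemma~\ref{lem:poly}, a single polynomial explains all pairs inside it.
\end{proof}

From now on, the matchings of $G$ are chosen by Lemma~\ref{lem:matching} for $j=1,\dots,L$ in turn. They may depend on $q$, but the size of $G$ does not.

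\section{Approximation Gap of the Construction}\label{sec:analysis}

A set $S$ satisfies $p_\cA(S)=k|S|$ exactly when each summand takes the largest value allowed by the number of edges that contribute to it. By Lemma~\ref{lem:label}, $S$ is therefore feasible if and only if:
\begin{itemize}
\item it has at most one edge on each link;
\item its edges at any node give that node the same label;
\item its images in every block are independent in the filter matroid.
\end{itemize}
In particular, $\OPT\le r$ for every $\cA$.

\subsection{Value of the Planted Instances}

\begin{lemma}\label{lem:complete}
If $\cA\ne\cP_3$, then $\OPT=r$. This holds for any choice of the matchings.
\end{lemma}
\begin{proof}
Let $P\notin\cA$, and give each node $w$ the label $(P_{a_1(w)},\dots,P_{a_L(w)})$. Both conditions of Definition~\ref{def:edges} hold on every link, so we obtain $r$ edges. Their images in each block form the set $C_P$, which is independent by Lemma~\ref{lem:filter}.
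\end{proof}

\subsection{Value of the Null Instance}

\begin{lemma}\label{lem:sound}
If $\cA=\cP_3$, then $\OPT\le(1/\rho_k+5\e)r<r/\rho$.
\end{lemma}
\begin{proof}
Let $S$ be feasible, and let $H$ be the set of its links. Write $H_{<j}$ and $H_{\le j}$ for the links of $H$ of the indicated levels. Insert the links of $H$ in increasing order of level. At most $r/\rho_k$ insertions join two components, since this is the number of nodes. Any other link, say of level $j$, lies on a cycle of $H_{\le j}$, and that cycle stays within a level-$j$ block. We divide these links into three groups. We use below that the values $m$ of all blocks sum to $r$.

\smallskip\noindent\textbf{Links on short cycles.} The first group contains the links for which such a cycle has length at most $s$. By Lemma~\ref{lem:matching}, there are at most $\e r$ of them.

\smallskip\noindent\textbf{Links at small components.} The second group contains each remaining level-$j$ link with an end $w$ in a component $K$ of $H_{<j}$ that has fewer than $s$ nodes. Charge the link to $K$. Follow its cycle from $w$ in the direction away from the link, until the next level-$j$ link is reached. Since $w$ lies on only one level-$j$ link, we arrive at a second $j$-terminal of $K$.

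A path in $K$ between two $j$-terminals projects to a nonbacktracking walk in $G_{\rm base}$. This walk avoids the link $u_jv_j$ and has both ends in $\{u_j,v_j\}$. It either contains a cycle or forms one together with $u_jv_j$. By the girth condition, its length is at least $2/\e$. So the balls of radius $1/\e-1$ in $K$ around the $j$-terminals are disjoint. As $K$ has at least two $j$-terminals, each ball has at least $1/\e$ nodes. Hence at most $\e|K|$ level-$j$ links are charged to $K$.

The cycle has more than $s$ nodes, so $K$ lies in a large component of $H_{\le j}$. No node of $K$ can thus belong to a charged component at a higher level. The charged components are therefore disjoint, and the second group has at most $\e r/\rho_k\le\e r$ links.

\smallskip\noindent\textbf{Links between large components.} In the third group, both ends of a level-$j$ link lie in large components of $H_{<j}$. By the second condition of Definition~\ref{def:edges}, the coordinate $\ell_j$ is constant on each such component. In every level-$j$ block, this defines an assignment. By the first condition, the assignment satisfies all level-$j$ links of the third group in that block.

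By Lemma~\ref{lem:matching}, all but $2\e m$ of these links are explained by at most $2/\lambda$ polynomials. If $P$ explains a link, then the image of the corresponding edge of $S$ lies in $C_P$. These images are independent and $\kappa_{\cP_3}(C_P)\le\beta m$. So the block contributes at most $2\e m+2\beta m/\lambda=3\e m$ links, and the third group has at most $3\e r$ links.

\smallskip
Adding the four bounds gives $|S|\le r/\rho_k+5\e r$.
\end{proof}

\subsection{Putting the Bounds Together to Prove Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:query}
Every independence query receives its null answer in all but at most $2^{kr}$ planted instances.
\end{lemma}
\begin{proof}
For every $\cA$, we have $p_\cA(E)\le\sum_wd_w^2+r=(d_1+d_2)r+r=kr$. So a set of more than $kr$ vertices is always dependent.

Any other query meets a set $T$ of at most $kr$ edges. By \eqref{eq:natural}, its answer depends only on the values of $p_\cA$ on subsets of $T$. Suppose that removing $P$ from $\cA=\cP_3$ changes one of these values. By Lemma~\ref{lem:filter}, some $T'\subseteq T$ has more than $\tau$ distinct images in a single block, all of which lie in $C_P$. We may assume that every edge of $T'$ has an image in that block. Since $|C_P\cap C_{P'}|\le\tau$ for $P\ne P'$, each $T'$ can serve in this way for at most one $P$.
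\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An edge is described by a link and $2L$ polynomials from $\cP_2$. Since $\binom{D+2}{3}=\frac{D+2}{3}\binom{D+1}{2}$, we have
\begin{equation}\label{eq:size}
q\le n\le r|\cP_2|^{2L}=r|\cP_3|^{6L/(D+2)}\le r|\cP_3|^{1/(c+2)}.
\end{equation}
Thus $n$ tends to infinity with $q$, and there are at least $(n/r)^{c+2}$ planted instances. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, each of them has optimum $r$, while the null optimum is below $r/\rho$.

A rank query can be simulated by $kn$ independence queries. By Lemmas~\ref{lem:hide} and~\ref{lem:query}, an algorithm making $n^c$ rank queries therefore succeeds on some planted instance with probability at most
\[
(kn^{c+1}+1)\cdot2^{kr}\cdot(r/n)^{c+2}=O(1/n).\qedhere
\]
\end{proof}

\section{A Trade-off between Queries and Approximation}\label{sec:tradeoff}

We now prove Theorem~\ref{thm:tradeoff}. In this section $r=k+t-1$, and $E$ is any set of $n$ edges. We may assume that $n\ge3kr^2$, as the lower bound is otherwise vacuous.

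\subsection{Defining the Instances}

Let $h(0)\triangleq0$, and define $h$ through its increments:
\[
h'(z)\triangleq h(z+1)-h(z)=\begin{cases}k&\text{if } z<t,\\ k-1&\text{if } t\le z<t+k,\\ 0&\text{if } z\ge t+k.\end{cases}
\]
Then $h(z)=kr$ for $z\ge t+k$. The null instance is the $k$-polymatroid $h(|S|)$, whose optimum is $t$.

For each $O\subseteq E$ of size $r$, we define a planted instance. Write $x\triangleq|S\setminus O|$ and $y\triangleq|S\cap O|$, and let
\[
p_O(S)\triangleq\begin{cases}h(x+y)&\text{if } y\le t,\\ kr-(r-y)\cdot\max\{k-x,0\}&\text{if } y\ge t.\end{cases}
\]
At $y=t$, both expressions equal $kt+(k-1)\min\{x,k\}$.

\begin{lemma}\label{lem:crowd}
The function $p_O$ is a $k$-polymatroid, and its instance has optimum $r$.
\end{lemma}
\begin{proof}
The marginal of a new edge outside $O$ is $h'(x+y)$ when $y\le t$. When $y\ge t$, it is $r-y$ if $x<k$ and $0$ otherwise. The two descriptions agree at $y=t$, and each is nonincreasing in $x$ and in $y$.

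The marginal of a new edge of $O$ is $h'(x+y)$ when $y<t$, and $\max\{k-x,0\}$ when $y\ge t$. Again each expression is nonincreasing. It remains to check that $h'(x+t-1)\ge\max\{k-x,0\}$. The left side is $k$ for $x=0$ and $k-1$ for $1\le x\le k$, while the right side vanishes for $x>k$.

All marginals lie in $[0,k]$, so $p_O$ is a $k$-polymatroid. Finally, $p_O(O)=p_O(E)=kr$.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Consider a rank query $X$, and let $T$ be the set of edges that it meets. Every set of at least $k+r$ edges has value $kr$ in the null instance and in all planted instances. If $|T|\ge kr+k+r$, then every smaller set $S$ has $|X\setminus v(S)|\ge kr$. By \eqref{eq:natural}, the answer is then $kr$ in all instances.

Otherwise $|T|\le3kr$. The functions $p_O$ and $h(|\cdot|)$ coincide on all subsets of $T$ unless $|T\cap O|\ge t+1$. For a uniformly random $O$, this event has probability at most
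\[
\binom{3kr}{t+1}\Bigl(\frac rn\Bigr)^{t+1}\le\Bigl(\frac{3kr^2}{n}\Bigr)^{t+1}.
\]
The query bound follows from Lemmas~\ref{lem:hide} and~\ref{lem:crowd}. An algorithm with ratio below $r/t$ must find $t+1$ edges when $\OPT=r$. This proves the first item.

For the second item, try every feasible set $Z$ of $t-1$ edges, and extend it greedily to a maximal feasible set. This takes $O(n^t)$ queries. If $Z$ lies in a solution of size $k+t$, then the instance obtained by contracting $Z$ has optimum at least $k+1$. Every maximal solution is a $k$-approximation, so at least two edges are added.

The third item holds for $t=1$ by \textsc{Greedy}, and for $t=2$ by Lemma~\ref{lem:local} in Appendix~\ref{app:local}.
\end{proof}

\section{Conclusion and Open Questions}

Matroid $k$-Parity and $k$-Matroid Intersection have the same leading approximation constant in polynomial time, but they behave very differently when the optimum is small. Intersection can then be solved exactly, while parity in oracle matroids keeps its full ratio of $\frac k4+o(k)$. The reason is that a general matroid can enforce equality over an unbounded set of labels with bounded rank. Parity also has query barriers at the ratios $k$ and $\frac{k+1}{2}$, which for unit weights are met exactly by \textsc{Greedy} and by the simplest local search.

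Two questions remain. Theorem~\ref{thm:main} says nothing about $k\in\{3,4,5\}$. Does Matroid $3$-Parity have a parameterized approximation scheme in general matroids? Second, our two theorems give the lower bound $k/\min\{t,4\}-O(1)$ for algorithms making $f(k,\OPT)\cdot n^t$ queries. Is this the right answer, up to $o(k)$, for every $t$? In particular, can the ratio $\frac k4+o(k)$ be reached with an exponent that is an absolute constant?

\appendix

\section{Two-for-One Local Search}\label{app:local}

The following argument is standard; compare \cite{LSV13,ST26}. It uses the exchange theorem of Greene and Magnanti \cite{GM75}: for any bases $X,Y$ of a matroid and any partition $(X_i)_i$ of $X$, there is a partition $(Y_i)_i$ of $Y$ such that each $(X\setminus X_i)\cup Y_i$ is a basis.

\begin{lemma}\label{lem:local}
Let $A$ be a feasible set to which no edge can be added, and in which no edge can be replaced by two. Then $\OPT\le\frac{k+1}{2}|A|$. Such a set can be found with $O((\OPT+1)^2n^2)$ queries.
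\end{lemma}
\begin{proof}
Starting from the empty set, there are at most $\OPT$ improvements. Each search for one takes $O((\OPT+1)n^2)$ queries.

Let $O$ be optimal. After contracting $A\cap O$, we may assume that $A$ and $O$ are disjoint. Extend $v(A)$ to a basis of $v(A)\cup v(O)$, and let $B\subseteq v(O)$ be the set of vertices left out. Then $|B|\le k|A|$. Every edge of $O$ meets $B$, since no edge can be added to $A$. Let $B_1$ contain the vertices of $B$ whose edge meets $B$ exactly once.

Contract $v(O)\setminus B$, and restrict the matroid to $v(A)\cup B$. Now $v(A)$ is a basis and $B_1$ is independent. Extend $B_1$ to a basis $Y$, and apply the exchange theorem to the partition of $v(A)$ into its edges. If the part of $Y$ assigned to $a\in A$ contained two vertices of $B_1$, then their two edges could replace $a$. Hence $|B_1|\le|A|$, and
\[
2|O|\le|B|+|B_1|\le(k+1)|A|.\qedhere
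\]
\end{proof}

\section{Matroids Given by Circuits}

The Exponential Time Hypothesis \cite{IP01} states that, for some $\delta>0$, no deterministic algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$.

\begin{proof}[Proof of Corollary~\ref{cor:eth}]
Suppose that such an approximation algorithm exists. Fix a large $c$ and the corresponding parameters of Section~\ref{sec:construction}. Given a 3-CNF formula on $\nu$ variables, take the least prime $q>N$ with $|\cP_3|\ge2^\nu$. By Bertrand's postulate, $|\cP_3|=O(2^\nu)$. Associate a truth assignment with each $P\in\cP_3$ by reading its coefficients as an integer in base $q$ and reducing modulo $2^\nu$. Every truth assignment arises in this way.

Let $\cA$ be the set of polynomials whose assignment falsifies the formula. There are only constantly many choices for the matchings of $G$, and we run the algorithm on $p_\cA$ for all of them. If the formula is satisfiable, every run returns at least $r/\rho$ edges by Lemma~\ref{lem:complete}. Otherwise $\cA=\cP_3$, and some run returns fewer by Lemmas~\ref{lem:matching} and~\ref{lem:sound}.

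It remains to describe the circuit. It rejects every set of more than $kr$ vertices. For a smaller set, it evaluates \eqref{eq:natural} over the constantly many subsets of the edges that are met. The node functions are explicit. To evaluate $\kappa_\cA(S)$, it suffices by Lemma~\ref{lem:filter} to consider the polynomials $P$ with $|S\cap C_P|>\tau$. The elements of $S\cap C_P$ then specify $P_a$ for at least $D$ addresses $a$. So all these polynomials are found by constantly many interpolations, and each is tested for membership in $\cA$ by evaluating the formula.

By \eqref{eq:size}, $n=O(2^{\nu/(c+2)})$. The edges can be listed and the circuit can be built in time $2^{O(\nu/c)}\nu^{O(1)}$. Since $\OPT\le r$, the factor $f(\OPT)$ is bounded by a constant. The total running time is therefore $2^{O(\nu/c)}\nu^{O(1)}$, where the constant in the first exponent does not depend on $c$. For large $c$, this contradicts the hypothesis.
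\end{proof}

\end{document}
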